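# When Is Independence Superefficient in Blind Source Separation?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Amari showed that the covariance of two signals recovered from $t$ examples can be of order $1/t^2$ instead of $1/t$. We ask whether their statistical dependence can also beat the order $1/t$. For sources of finite variance, and errors of the usual size satisfying a Lindeberg condition, it cannot, with exactly two exceptions. Either both sources are binary, or one is Gaussian and the other is a Nakagami-faded binary signal in Gaussian noise. In the second case, an explicit randomized estimator attains $O(1/t^2)$ in total variation without knowing the fading or noise level. Every power of $1/t$ is attainable when these are known.

For smooth sources, we find the sharp lower bound $C/t^2$ on the mutual information of the outputs of a regular estimator. Maximum likelihood need not attain it. For logistic sources it leaves 6.8 times the minimum, and correlated random gains remove the excess without changing the interference.

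**Index Terms**—Blind source separation, Darmois–Skitovich theorem, mutual information, on-line learning, random coefficients, superefficiency.

## I. INTRODUCTION

A separation algorithm is meant to produce independent signals, but its performance is usually measured by the error of the demixing matrix. This error has been analyzed by estimating functions [2], [11] and Cramér–Rao bounds [12]. Efficient semiparametric estimators [5] and optimal rates in high dimension [3] are also known.

Amari [1] studied the recovered signals themselves. He found conditions under which their covariance, averaged over the training examples, is of order $1/t^2$ in batch estimation and $\eta^2$ in on-line learning with rate $\eta$. He called this superefficiency, and it was extended to deconvolution in [14]. The abstract of [1] ascribes the same rates to independence, although the proofs concern covariances.

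The present paper determines the sources for which independence itself can be superefficient. They are rare, and for them the dependence can be made smaller than any given power of $1/t$. For other smooth sources, we determine how much dependence must remain. The answer is a bound of Cramér–Rao type for mutual information, which involves second-order scores of the kind introduced by Bhattacharyya [4].

The recovered signals are linear forms with random coefficients, so the closest results outside signal processing are extensions of the Darmois–Skitovich theorem [7]. Random coefficients were considered by Zinger and Linnik [15]. Chistyakov and Götze [6] described exact independence when the coefficients are mutually independent, and Klebanov [8] treated particular dependent coefficients. Here the coefficients have an arbitrary joint distribution concentrated near the identity, and independence is required only to leading order. Dependence among the coefficients is essential, since the fading sources do not appear without it.

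## II. THE PROBLEM AND THE MAIN RESULTS

Let $s=(s_1,\dots,s_n)^T$ have independent components with mean 0 and variance 1, at most one of them Gaussian. We observe independent copies of $x=As$. A possibly randomized estimator $W_t$ of $W=A^{-1}$ is applied to a new observation, giving

$$y=W_tx(t+1)=(I+\Delta)s,\qquad \Delta=W_tA-I, \tag{2.1}$$

where $\Delta$ is independent of $s$. Put $\epsilon=1/t$ in batch estimation and $\epsilon=\eta$ in the steady state of on-line learning.

As in [1], the distribution of $y$ includes the randomness of $W_t$. Let $d_{ab}$ be the total variation distance between the distribution of $(y_a,y_b)$ and the product of its marginals. Let $\mathcal I$ be the mutual information of $y_1,\dots,y_n$. We use the Frobenius norm for matrices.

**Condition L:** $E\|\Delta\|^2=O(\epsilon)$, and $E[\|\Delta\|^2;\|\Delta\|>\delta]=o(\epsilon)$ for each $\delta>0$.

This holds, for example, when $E\|\Delta\|^4=O(\epsilon^2)$. We say that the pair $a,b$ has *crosstalk* if $E\Delta_{ab}^2/\epsilon$ and $E\Delta_{ba}^2/\epsilon$ have positive lower limits. Regular estimators for smooth sources always have crosstalk (Section VI).

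A *binary source* takes the values $\pm1$ with equal probabilities. A *fading source* is

$$s=e\sqrt\Gamma+\sqrt\tau\,\xi,\qquad 0<\tau<1. \tag{2.2}$$

Here $e,\Gamma,\xi$ are independent, $e$ is binary, $\xi$ is standard normal, and $\Gamma$ is a gamma variable with mean $1-\tau$ and scale $2\nu\ge0$. Thus $\sqrt\Gamma$ has a Nakagami distribution. The value $\nu=0$ means that $\Gamma$ is constant. We exclude $\nu=1-\tau$, for which $s$ is Gaussian, and we put

$$g=2\tau+\nu,\qquad \omega=\tau(\tau+\nu). \tag{2.3}$$

A pair of sources is *exceptional* in the following two cases.

*Case 1:* Both are binary.

*Case 2:* One is a fading source and the other is Gaussian.

**Main Result:**

1. Under Condition L, a nonexceptional pair with crosstalk satisfies $\liminf d_{ab}/\epsilon>0$.
2. For two sources in Case 2, one estimator gives $d_{12}=O(t^{-2})$ for all $\tau,\nu$. For known $\tau,\nu$ and any $N$, the rate $O(t^{-N})$ is attainable.
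3. For smooth sources, the infimum of $\liminf t^2\mathcal I$ over regular estimators satisfying Condition L is the constant (6.3).

In Case 1, take independent symmetric $\Delta_{12},\Delta_{21}$ and let the other entries vanish. Then $s_1,s_2,\Delta_{12}s_2,\Delta_{21}s_1$ are independent, and so are the outputs. Hence both exceptions occur. When $n\ge3$, some pair is nonexceptional unless all sources are binary.

The second half of Condition L cannot be dropped. Let $s_a=e_a\sqrt{\Gamma_a}$ with $\Gamma_a$ gamma of shape $k\neq 1/2$, and let $b_1,b_2$ be independent beta$(k-\epsilon,\epsilon)$ variables. With independent random signs, the outputs

$$\sqrt{b_1}\,s_1\pm\sqrt{1-b_2}\,s_2,\qquad \pm\sqrt{1-b_1}\,s_1+\sqrt{b_2}\,s_2$$

have crosstalk and $E\|\Delta\|^2=O(\epsilon)$. They are exactly independent, because $b_a\Gamma_a$ and $(1-b_a)\Gamma_a$ are.

Our constructions are local, which fixes the order and signs of the sources. We suppose that $W$ is interior to a known compact set $\mathcal W$ with $\|W'W''^{-1}-I\|\le\delta_0\le1/2$ for all $W',W''\in\mathcal W$. A quantity is *negligible* if it is $O(\epsilon^N)$ for every $N$.

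## III. LEADING TERM OF THE DEPENDENCE

Put $B=E\Delta/\epsilon$ and $\Sigma_{ac,bd}=E[\Delta_{ac}\Delta_{bd}]/\epsilon$. Under Condition L, $\Sigma$ is bounded, but $B$ need not be. Dividing $y_a$ by $1+E\Delta_{aa}=1+O(\sqrt\epsilon)$ preserves Condition L, crosstalk, $d_{ab}$ and $\mathcal I$, and makes $B_{aa}=0$. We therefore assume that the diagonal of $B$ is bounded. Define

$$\mathcal Lf=E\Big[\sum B_{ac}s_c\,\partial_af(s)+\frac12\sum\Sigma_{ac,bd}s_cs_d\,\partial_a\partial_bf(s)\Big].$$

The following is the usual expansion of a local mixture [10].

**Lemma 1:** If $f$ and its first three derivatives are bounded, then under Condition L

$$Ef(y)=Ef(s)+\epsilon\mathcal Lf+o(\epsilon). \tag{3.1}$$

If $f$ depends on only one coordinate, $\mathcal Lf$ is bounded as $\epsilon\to0$.

*Proof:* The Taylor remainder is at most $C|\Delta s|^2\min(1,|\Delta s|)$. For each $\delta>0$, its expectation is at most

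$$C\,E\|\Delta\|^2\,E[|s|^2\min(1,\delta|s|)]+o(\epsilon).$$

Let $\delta\to0$ and use dominated convergence. The last assertion holds because $E[s_cf'(s_a)]=0$ for $c\ne a$. ∎

Let $m_a(\theta)=Ee^{\theta s_a}$. For imaginary $\theta,\zeta$ near 0, put

$$u=\frac{m_1'(\theta)}{m_1(\theta)},\quad U=\frac{m_1''(\theta)}{m_1(\theta)}-1,\quad v=\frac{m_2'(\zeta)}{m_2(\zeta)},\quad V=\frac{m_2''(\zeta)}{m_2(\zeta)}-1.$$

**Lemma 2:** For $f_1=e^{\theta s_1}$ and $f_2=e^{\zeta s_2}$,

$$\mathcal L[(f_1-m_1)(f_2-m_2)]=\tfrac12m_1m_2D, \tag{3.2}$$

where

$$D=(\beta\zeta^2+c_1\theta\zeta)U+(\alpha\theta^2+c_2\theta\zeta)V+Quv+c_3\zeta u+c_4\theta v+c_5\theta\zeta \tag{3.3}$$

and $Q=c_6\theta^2+\gamma\theta\zeta+c_7\zeta^2$. The coefficients are

$$\alpha=\Sigma_{12,12},\qquad\beta=\Sigma_{21,21},\qquad\gamma=2(\Sigma_{12,21}+\Sigma_{11,22}),$$

$$(c_1,\dots,c_7)=2\Big(\Sigma_{11,21},\ \Sigma_{12,22},\ B_{21},\ B_{12},\ \sum_c\Sigma_{1c,2c},\ \Sigma_{11,12},\ \Sigma_{21,22}\Big).$$

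*Proof:* Put $\ell_c=\Delta_{1c}\theta+\Delta_{2c}\zeta$. By independence, $2\mathcal L(f_1f_2)/(m_1m_2)$ equals

$$\frac1\epsilon E\Big[2\ell_1u+2\ell_2v+\ell_1^2U+\ell_2^2V+2\ell_1\ell_2uv+\sum_c\ell_c^2\Big].$$

Subtract the values at $\theta=0$ and at $\zeta=0$, noting that $u,U,v,V$ vanish at 0. ∎

The covariance is $E[y_1y_2]=\epsilon(c_3+c_4+c_5)/2$. Removing it imposes one linear constraint, whereas removing the dependence requires the whole function $D$ to vanish.

## IV. EXCEPTIONAL SOURCES

We use two classical facts [9, Ch. 7]. If $m(\theta)=Ee^{\theta s}$ agrees with an entire function on an imaginary interval around 0, then it is finite and equal to that function on $\mathbb C$. If that function is the exponential of a polynomial, then $s$ is Gaussian (Marcinkiewicz).

**Lemma 3:** Suppose that $s$ is non-Gaussian and $m'/m$ is rational. Then $m'/m$ has a pole. If all its poles are simple with residue 1, it has at least two poles and is unbounded at infinity.

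*Proof:* The first assertion is Marcinkiewicz's theorem. In the second, $m=Pe^H$ with polynomials $P,H$, where $P$ is nonconstant and $H(0)=0$. Since $m$ is positive on the real axis, its zeros form nonreal conjugate pairs. If $m'/m$ were bounded at infinity, $H'$ would be a real constant. Then $|m|=|P|$ would be unbounded on the imaginary axis, which is impossible. ∎

**Lemma 4:** Suppose that (3.3) vanishes near the origin, with $\alpha,\beta>0$ and arbitrary real $\gamma,c_1,\dots,c_7$. Then both sources are binary, or one is Gaussian. If $s_2$ is Gaussian, $m=m_1$ satisfies

$$m''=g\theta m'+(1-\omega\theta^2)m \tag{4.1}$$

with $\omega=\alpha/\beta$ and $g=-\gamma/\beta$.

*Proof:* Fixing a small $\zeta\ne0$ gives $U=R_0+R_1u$, where $R_0,R_1$ are rational functions of $\theta$ regular at 0. This is a linear differential equation for $m_1$, so $m_1$ is analytic near 0. The same holds for $m_2$. Hence $D=0$ for small complex arguments.

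Suppose first that $Q=0$. We have

$$U=Es_1^3\,\theta+\tfrac12(Es_1^4-1)\theta^2+\cdots.$$

Applying $\partial_\theta\partial_\zeta$ to $D/(\theta\zeta)$ at the origin gives

$$\beta(Es_1^4-1)+\alpha(Es_2^4-1)=0.$$

Both terms are nonnegative, so both sources are binary.

Suppose next that $Q\ne0$ and neither source is Gaussian. After substitution of $U=R_0+R_1u$, the coefficient of $u$ in $D$ is

$$(\beta\zeta^2+c_1\theta\zeta)R_1(\theta)+Q(\theta,\zeta)v(\zeta)+c_3\zeta.$$

If $u$ is not rational, this coefficient vanishes for every fixed $\zeta$, and so $v$ is rational. By symmetry, we may therefore assume that $u$ is rational.

By Lemma 3, $u$ has a pole. Let $\theta_0\ne0$ be any of its poles. For fixed $\zeta$, $D=0$ is an identity of rational functions of $\theta$. Since $\beta\zeta^2+c_1\theta_0\zeta\not\equiv0$, the pole of $U=u^2+u'-1$ at $\theta_0$ cannot have higher order than that of $u$. This forces the pole of $u$ to be simple with residue 1.

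Taking residues shows that $Q(\theta_0,\zeta)v(\zeta)$ is a polynomial of degree at most two. As $Q(\theta_0,\cdot)\not\equiv0$, the function $v$ is rational. Its poles are simple with residue 1, by the same argument with $\alpha$ in place of $\beta$. Lemma 3 gives two poles, so $Q(\theta_0,\cdot)$ has degree two. But then $v$ is bounded at infinity, contradicting Lemma 3.

Finally, if $s_2$ is Gaussian, then $v=\zeta$ and $V=\zeta^2$. The coefficient of $\zeta^2$ in $D$ is $\beta U+\alpha\theta^2+\gamma\theta u$, which gives (4.1). ∎

**Lemma 5:** A non-Gaussian source satisfies (4.1) with $\omega>0$ if and only if it is a fading source with parameters related by (2.3).

*Proof:* Solutions of (4.1) are entire, so $m>0$ on the real axis. Comparing coefficients of $\theta^2$ gives $Es^4=1+2g-2\omega$, and hence $g\ge\omega>0$. For real $\tau$, the function $f=e^{-\tau\theta^2/2}m$ satisfies

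$$f''=(g-2\tau)\theta f'+\{1-\tau-(\tau^2-g\tau+\omega)\theta^2\}f.$$

If $g^2<4\omega$, the choice $\tau=g/2$ gives $f''\le-f$ for all large $\theta$, which is impossible for a positive function. Thus $\tau^2-g\tau+\omega$ has positive roots. Let $\tau$ be the smaller one and $\nu=g-2\tau\ge0$. Then

$$f''=\nu\theta f'+(1-\tau)f,\qquad f(0)=1,\quad f'(0)=0.$$

If $\tau>1$, then $e^{-\nu\theta^2/2}f'$ is strictly decreasing. This gives $f'\le-c<0$ for $\theta\ge1$, contradicting positivity. If $\tau=1$, the source is Gaussian.

If $\tau<1$, the odd derivatives of $f$ vanish at 0, and

$$f^{(2k+2)}(0)=(1-\tau+2k\nu)f^{(2k)}(0).$$

This is the recursion for $E\Gamma^k$, so $f=Ee^{\theta e\sqrt\Gamma}$. The same recursion proves the converse. ∎

**Theorem 1:** Assume Condition L and crosstalk for the pair $1,2$. If $d_{12}/\epsilon\to0$ along a sequence, the pair is exceptional. If $s_1$ is a fading source and $s_2$ is Gaussian, every limit point of $\Sigma$ along that sequence satisfies

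$$(\alpha,\beta,\gamma)=\beta(\omega,1,-g). \tag{4.2}$$

*Proof:* By Lemmas 1 and 2,

$$Ee^{\theta y_1+\zeta y_2}-Ee^{\theta y_1}Ee^{\zeta y_2}=\tfrac\epsilon2m_1m_2D+o(\epsilon).$$

The left side has modulus at most $2d_{12}$, so $D\to0$ pointwise near the origin.

Only $c_3,c_4$ can be unbounded. If they are, division by their norm gives a nontrivial limiting relation $c_3'u/\theta+c_4'v/\zeta=0$. At the origin this gives $c_3'=-c_4'$. It follows that $u=\theta$ and $v=\zeta$, so both sources are Gaussian, which is excluded.

All coefficients are therefore bounded, and Lemmas 4 and 5 apply to every limit point. The source determines $g$ and $\omega$, because $\theta u$ and $\theta^2$ are linearly independent when $s_1$ is non-Gaussian. ∎

## V. SUPEREFFICIENT BATCH ESTIMATORS

In this section, $n=2$, $s_1$ is a fading source, and $s_2$ is Gaussian. Their joint density $r$ is a Schwartz function. Hence the density of $(I+\Delta)s$ is a smooth $L^1$-valued function of the matrix $\Delta$ for $\|\Delta\|<1$.

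Put $\mu_k=Es_1^k$. The fourth cumulant $\mu_4-3=2(1-\tau)(\nu+\tau-1)$ is nonzero. The coefficients of $\theta^2$ and $\theta^4$ in (4.1) give

$$\omega=\frac{\mu_6-2\mu_4^2+\mu_4}{4(\mu_4-3)},\qquad g=\omega+\frac{\mu_4-1}2. \tag{5.1}$$

With bars denoting averages over the training examples, let $W_t^0$ be the kurtosis estimator solving

$$\overline{y_1^2}=\overline{y_2^2}=1,\qquad\overline{y_1y_2}=\overline{y_1^3y_2}=0. \tag{5.2}$$

If there is not exactly one root in $\mathcal W$, take a fixed element of $\mathcal W$. Put

$$\alpha_0=\frac{\mu_6-\mu_4^2}{(\mu_4-3)^2},\qquad\lambda=1+\alpha_0+\frac{\alpha_0}\omega,$$

$$\Xi=\begin{bmatrix}e_1\sqrt{\lambda g/2-\alpha_0}&e_2\sqrt{\omega(1+\alpha_0)}\\ e_3\sqrt{\alpha_0/\omega}&-e_1\sqrt{\lambda g/2-\alpha_0}\end{bmatrix},$$

where the $e_i$ are independent random signs. The radicands are positive, because $g\ge2\sqrt\omega$.

Obtain $\hat\Xi$ by replacing $\mu_4,\mu_6$ with the sample moments of the first output of $W_t^0$. Set $\hat\Xi=0$ if the result is not a real matrix of norm at most $t^{1/4}$.

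**Theorem 2:** The estimator $W_t=(I+\hat\Xi/\sqrt t)W_t^0$ satisfies Condition L, has crosstalk, and gives $d_{12}=O(t^{-2})$ for every fading source.

*Proof:* The population version of (5.2) says that $I+\Delta$ is orthogonal and $(1+\Delta_{11})^3\Delta_{21}=0$. Its only root with $\|\Delta\|\le1/2$ is 0. The linearization at this root is nonsingular, and for the error $\Delta^0$ of $W_t^0$ it gives

$$\Delta^0_{aa}\simeq\frac{1-\overline{s_a^2}}2,\qquad\Delta^0_{12}\simeq\frac{\overline{(s_1^3-\mu_4s_1)s_2}}{\mu_4-3},\qquad\Delta^0_{21}\simeq-\Delta^0_{12}-\overline{s_1s_2}.$$

For these linear terms, $(\alpha,\beta,\gamma)=(\alpha_0,1+\alpha_0,-2\alpha_0)$. Adding $\Xi/\sqrt t$ changes this to $\lambda(\omega,1,-g)$.

Let $X$ consist of the three variables $e_i/\sqrt t$ and the deviations of the sample moments of $s$, up to order six, from their expectations. By the implicit function theorem, $\Delta$ is a fixed smooth function of $X$ on a neighborhood of 0 for large $t$. By Rosenthal's inequality, $E|X|^k=O(t^{-k/2})$ for all $k$. This gives Condition L and shows that $X$ leaves the neighborhood with negligible probability.

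The mean of $X$ is 0, its second moments are proportional to $1/t$, and its third and fourth moments are $O(t^{-2})$. Taylor expansion in $L^1$ therefore gives the density of $y$ as

$$r+\dot r/t+O(t^{-2}),\qquad \int f\dot r=\mathcal Lf.$$

In $\mathcal L$, the covariance of the linear part of $\Delta$ is $\Sigma/t$, and the mean of its quadratic part is $B/t$.

Reversing the signs of $s_2,e_2,e_3$ preserves the distribution of $X$ and reverses just the off-diagonal entries of $\Delta$. Hence $c_1=\dots=c_7=0$, and (4.1) gives

$$D=\lambda\zeta^2(U+\omega\theta^2-g\theta u)=0.$$

Now consider the joint density minus the product of its marginals. By (3.2), its $1/t$ coefficient has an entire Fourier transform that vanishes near 0. This coefficient is therefore zero. ∎

To go further, let $\Sigma^1$ be the positive definite covariance whose nonzero entries are

$$\Sigma^1_{12,12}=\omega,\quad\Sigma^1_{21,21}=1,\quad\Sigma^1_{11,11}=\Sigma^1_{22,22}=g,\quad\Sigma^1_{11,22}=\Sigma^1_{22,11}=-g/2.$$

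**Lemma 6:** Fix $\lambda>0$ and $N\ge1$. There are lists $M(\delta)$, tending as $\delta\to0$ to the moments of orders $1,\dots,2N$ of $\mathcal N(0,\lambda\Sigma^1)$, with the following property. Suppose that $\Delta=\delta Z$, $\|\Delta\|\le2/3$, $E\|Z\|^{2N+1}=O(1)$, and the moments of $Z$ of these orders are $M(\delta)+O(\delta^{2N})$. Then $d_{12}=O(\delta^{2N+1})$.

Appendix A contains the proof.

**Theorem 3:** For known $\tau,\nu$ and each $N$, there is an estimator that satisfies Condition L, has crosstalk, and gives $d_{12}=O(t^{-N})$.

*Proof:* Put $\delta=t^{-1/2}$ and $Z^0=\Delta^0/\delta$. By the preceding proof, all moments of $Z^0$ converge to those of some $\mathcal N(0,\Sigma^0)$. Outside a negligible event, $Z^0$ is a function of the sources alone. Up to negligible errors, its moments can thus be calculated without knowing $W$.

Choose $\lambda$ so large that $\lambda\Sigma^1-\Sigma^0$ is positive definite. For a random matrix $\Xi$ independent of the data, the estimator $(I+\delta\Xi)W_t^0$ has

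$$Z=\Xi+Z^0+\delta\,\Xi Z^0.$$

The moments of $Z$ up to order $2N$ are affine functions of those of $\Xi$. This affine map converges to the map for convolution with $\mathcal N(0,\Sigma^0)$, which is triangular with unit diagonal. Hence, for large $t$, there is a list that it sends to $M(\delta)$, and this list tends to the moments of $\mathcal N(0,\lambda\Sigma^1-\Sigma^0)$.

It remains to realize the list by a distribution. Take the product Gauss–Hermite rule for this normal distribution, with $2N+1$ nodes in each coordinate. It has positive weights and the correct moments up to order $2N$. No nonzero polynomial of degree at most $2N$ vanishes on its nodes, so the map from weights to moments of orders $0,\dots,2N$ is onto. A vanishing change of weights therefore realizes the required list. The resulting $\Xi$ is bounded, and Lemma 6 applies. ∎

## VI. LEAST MUTUAL INFORMATION

We return to general $n$ and assume smoothness.

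**Condition S:** Each source has all moments and a positive smooth density $r_a$. The function $\log r_a$ and each of its derivatives have at most polynomial growth.

Let $r=\prod r_a$, and define the centered functions

$$\psi_a=-r_a'/r_a,\qquad z_a=s_a\psi_a-1,\qquad w_a=r_a''/r_a,\qquad q_a=s_a^2-1.$$

We have $J_a=E\psi_a^2\ge1$, with equality only for a Gaussian source. The Fisher information $\mathcal G$ for the relative error is block diagonal [2], [11]. Its block at $aa$ is $Ez_a^2$, and its block at $\{ab,ba\}$ is $\begin{bmatrix}J_a&1\\1&J_b\end{bmatrix}$. In particular,

$$\alpha^*_{ab}=(\mathcal G^{-1})_{ab,ab}=\frac{J_b}{J_aJ_b-1}>0. \tag{6.1}$$

An estimator is *regular* if $\sqrt t\,\Delta$ has a limit distribution under the parameters $W+H/\sqrt t$ that does not depend on $H$. By Hájek's convolution theorem [13, Ch. 8], that limit is $\mathcal N(0,\mathcal G^{-1})$ convolved with another distribution.

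Integration by parts gives $\mathcal Lf=\langle h,f\rangle$ in $L^2(r)$, where

$$h(B,\Sigma)=\frac1r\Big\{-\sum B_{ac}\partial_a(s_cr)+\frac12\sum\Sigma_{ac,bd}\partial_a\partial_b(s_cs_dr)\Big\}. \tag{6.2}$$

For centered $h$, let $\Pi h=h-\sum_aE[h\mid s_a]$, the projection orthogonal to the additive functions. Define

$$C(r)=\inf\Big\{\tfrac12\|\Pi h(B,\Sigma)\|^2:\ B\in\mathbb R^{n\times n},\ \Sigma\succeq\mathcal G^{-1}\Big\}. \tag{6.3}$$

This is a finite-dimensional convex problem.

**Lemma 7:** Assume Conditions L and S. If $\|B\|\to\infty$, then $\mathcal I/\epsilon^2\to\infty$. If $(B,\Sigma)$ converges and $h$ is evaluated at the limit, then

$$\liminf\mathcal I/\epsilon^2\ge\tfrac12\|\Pi h\|^2.$$

In the latter case, $\mathcal I/\epsilon^2$ converges to this bound if $\|\Delta\|\le2/3$ and $E\|\Delta\|^k=O(\epsilon^{k/2})$ for all $k$.

*Proof:* Let $f$ be a finite sum of products, each consisting of at least two centered functions of distinct coordinates. Take the factors smooth and bounded, with bounded derivatives. Such $f$ are dense in the range of $\Pi$.

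Let $E_0$ denote expectation under the product of the marginals of $y$. Lemma 1 gives $E_0f=O(\epsilon^2)$ and $E_0f^2\to\|f\|^2$. The variational inequality for relative entropy yields

$$\mathcal I\ge\epsilon Ef(y)-\log E_0e^{\epsilon f}=\epsilon^2\big\{\langle h(B,\Sigma),f\rangle-\tfrac12\|f\|^2+o(1)\big\}. \tag{6.4}$$

When $(B,\Sigma)$ converges, take the lower limit and then the supremum over $f$.

When $\|B\|\to\infty$, any limit point $B'$ of $B/\|B\|$ has zero diagonal. The function $h(B',0)=\sum B'_{ab}\psi_as_b$ is in the range of $\Pi$, and it is nonzero because $\mathcal G$ is nonsingular. Use (6.4) with an $f$ having positive inner product with it.

The upper bound is proved in Appendix B. ∎

**Theorem 4:** Under Condition S, every regular estimator satisfying Condition L obeys

$$\liminf_{t\to\infty}t^2\mathcal I\ge C(r).$$

The constant is positive unless $n=2$ and Case 2 holds. For known $r$ and sufficiently small $\delta_0$, such estimators attain limits arbitrarily close to $C(r)$.

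*Proof:* By Lemma 7, it suffices to consider subsequences on which $(B,\Sigma)$ converges. The normalization of Section III changes $\sqrt t\,\Delta$ by a bounded deterministic shift and an $o_p(1)$ term. The convolution theorem and Fatou's lemma therefore give $\Sigma\succeq\mathcal G^{-1}$ in the limit. Lemma 7 proves the bound.

Suppose that $C(r)=0$. By (3.2), $D\to0$ pointwise along a minimizing sequence. Consider all functions (3.3) with $\alpha\ge\alpha^*_{12}$, $\beta\ge\alpha^*_{21}$ and the other coefficients free. They form the linear image of a polyhedron in a finite-dimensional function space. This set is closed, so it contains 0. By Lemmas 4 and 5, the pair is exceptional. The same holds for every pair, and since the sources have densities, $n=2$ and Case 2 holds.

For attainment, let $W_t^0$ now be the maximum likelihood estimator over $\mathcal W$, and put $b_t=E\Delta^0$. Appendix C shows that all moments of $\sqrt t\,\Delta^0$ converge to those of $\mathcal N(0,\mathcal G^{-1})$. It also shows that $b_t=o(t^{-1/2})$ can be calculated, up to a negligible error, without knowing $W$. Given $B$ and $\Sigma\succeq\mathcal G^{-1}$, put

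$$W_t=(I+B/t+\Xi/\sqrt t)(I+b_t)^{-1}W_t^0, \tag{6.5}$$

where $\Xi$ is independent of the data, bounded and centered, with covariance $\Sigma-\mathcal G^{-1}$. This estimator is regular and has limiting coefficients $(B,\Sigma)$. By Lemma 7, $t^2\mathcal I\to\frac12\|\Pi h(B,\Sigma)\|^2$. ∎

**Theorem 5:** Assume Condition S with even densities. Then the infimum is attained, and

$$C(r)=\frac18\sum_{a<b}\ \min_{\alpha\ge\alpha^*_{ab},\ \beta\ge\alpha^*_{ba},\ \gamma\in\mathbb R}\|\alpha w_aq_b+\beta q_aw_b+\gamma z_az_b\|^2. \tag{6.6}$$

If the densities are also identical, then

$$C(r)=\binom n2\frac{J^2}{4(J^2-1)^2}\Big\{(\mu_4-1)Ew^2+4-8\Big(\frac{E[wz]}{Ez^2}\Big)^2\Big\}, \tag{6.7}$$

and the bound is attained by multiplying the maximum likelihood outputs by random gains.

*Proof:* Projecting $\Pi h$ onto the functions even in every coordinate cannot increase its norm. By (6.2), the projection is

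$$\frac12\sum_{a<b}\big\{\Sigma_{ab,ab}w_aq_b+\Sigma_{ba,ba}q_aw_b+2(\Sigma_{ab,ba}+\Sigma_{aa,bb})z_az_b\big\}. \tag{6.8}$$

Different pairs are orthogonal, so the right side of (6.6) is a lower bound.

To attain it, take $B=0$ in (6.5). Give $\Xi$ independent off-diagonal entries that supply the required increases of $\alpha$ and $\beta$. Independently of these, choose its diagonal to supply the required values of $\Sigma_{aa,bb}$ for $a\ne b$. This is possible when the variances of the $\Xi_{aa}$ are large, and those variances do not affect $\Pi h$. Then $\Pi h$ equals (6.8).

For identical densities, symmetry, convexity and homogeneity place a minimum at $\alpha=\beta=J/(J^2-1)$. Hence $\Xi$ can be diagonal. By sign symmetry, $b_t$ is also diagonal up to a negligible error. Since $E[wq]=E[zq]=2$, the squared norm in (6.6) is

$$2\alpha^2\{(\mu_4-1)Ew^2+4\}+8\alpha\gamma E[wz]+\gamma^2(Ez^2)^2. \tag{6.9}$$

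Minimizing over $\gamma$ gives (6.7). ∎

For logistic sources,

$$J=\frac{\pi^2}9,\quad\mu_4=\frac{21}5,\quad Ew^2=\frac{\pi^4}{45},\quad E[wz]=\frac{\pi^2}6,\quad Ez^2=\frac{\pi^2+3}9.$$

Maximum likelihood has $\gamma=-2/(J^2-1)$, and (6.9) gives $\lim t^2\mathcal I\approx17.05\binom n2$. The minimum is approximately $2.495\binom n2$. Gains do not alter any signal-to-interference ratio, so the two estimators separate equally well on every sample.

## VII. STANDARD BATCH AND ON-LINE ALGORITHMS

The procedures of [1] use $F=\varphi(y)y^T-I$. Let $G$ be the covariance of $F$ at the solution, and let $K$ be its expected derivative with respect to $\Delta$. The limiting error covariances given in [1, Lemma 1 and Theorem 3] are

$$K^{-1}GK^{-T}\quad\text{(batch)},\qquad\int_0^\infty e^{-\rho K}Ge^{-\rho K^T}d\rho\quad\text{(stable on-line learning)}. \tag{7.1}$$

We take the validity of these local moment asymptotics as a hypothesis.

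**Theorem 6:** Assume Condition L, $E\Delta=o(\sqrt\epsilon)$, and convergence of $\Sigma$ to one of the matrices (7.1). Suppose that $F_{12},F_{21}$ are linearly independent at the solution and that $s_1,s_2$ are not both binary. Then $\liminf d_{12}/\epsilon>0$.

*Proof:* The operator $K$ is block diagonal, with blocks $\{aa\}$ and $\{ab,ba\}$ [1, Sec. V]. Since $G_{11,22}=0$, the limit has $\Sigma_{11,22}=0$. The $\{12,21\}$ block of $G$ is positive definite, and so is that of $\Sigma$. Thus there is crosstalk, and $\gamma^2<4\alpha\beta$. These properties do not depend on the scale convention for the sources.

By Theorem 1, only Case 2 remains. There (4.2) would require

$$\gamma^2-4\alpha\beta=\beta^2(g^2-4\omega)=\beta^2\nu^2\ge0,$$

a contradiction. ∎

Hence these procedures leave dependence of order at least $1/t$ or $\eta$, even when their covariances are superefficient. The same inequality explains the opposite signs on the diagonal of $\Xi$ in Theorem 2. When the $\{12,21\}$ block is nonsingular, (4.2) forces $\Sigma_{11,22}<0$.

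## VIII. CONCLUSIONS

Under Condition L and in the presence of crosstalk, independence can be superefficient only for two binary sources or for a Gaussian source paired with a fading source. In the latter case, every polynomial rate is attainable. For all other smooth sources, the least mutual information has exact order $1/t^2$, with the constant (6.3). Attaining this constant can require correlated gains, which interference ratios do not detect.

## APPENDIX A
## PROOF OF LEMMA 6

Let $\Phi=m_1(\theta)e^{\zeta^2/2}$. Consider formal expressions $P_0(\theta,\zeta)+P_1(\theta,\zeta)u$ with real polynomials $P_0,P_1$. Give $\theta,\zeta,u$ degree one, and make these expressions a graded ring by the rule

$$u^2=g\theta u-\omega\theta^2. \tag{A.1}$$

By (4.1), the functions $P\Phi$ are closed under $\partial_\theta$ and $\partial_\zeta$. Each derivative reverses the parity of the degree. On the part of highest degree, they act as multiplication by $u$ and $\zeta$, respectively.

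Given $\Delta$, the transform of $y$ is $\Phi(\theta+\ell_1,\zeta+\ell_2)$. Its Taylor term of order $k$ in $\Delta$ is therefore $T_k(\Delta)\Phi$, where $T_k$ contains only even degrees between $k$ and $2k$. The part of degree $2k$ is $\chi(\Delta)^k/k!$, with

$$\chi(\Delta)=\Delta_{11}\theta u+\Delta_{21}\zeta u+\Delta_{12}\theta\zeta+\Delta_{22}\zeta^2.$$

Regard the moments $M$ of $Z$ as free real variables. Collecting by degree gives

$$\Psi=\sum_{k=0}^{2N}\delta^kET_k(Z)=\sum_{j=0}^{2N}\delta^j\Psi_j(M,\delta).$$

Here $\Psi_j$ is homogeneous of degree $2j$ and polynomial in $(M,\delta)$. Moreover, $\Psi_0=1$ and $\Psi_j(M,0)=E\chi(Z)^j/j!$.

The marginals correspond to setting $\zeta=0$, denoted by a superscript $(1)$, and to setting $\theta=u=0$, denoted by $(2)$. Call an expression *mixed* if both its marginals vanish. We solve the equations

$$\Psi_j-\sum_{i=0}^j\Psi_i^{(1)}\Psi_{j-i}^{(2)}=0,\qquad1\le j\le2N, \tag{A.2}$$

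whose left sides are mixed.

For $Z\sim\mathcal N(0,\lambda\Sigma^1)$, rule (A.1) gives $E\chi^2=\lambda g(\theta^2u^2+\zeta^4)$. The formal series $\sum_jE\chi^j/j!=\exp(E\chi^2/2)$ is then the product of its marginals. Thus the Gaussian moments solve (A.2) at $\delta=0$.

At $\delta=0$, the $j$th left side is the mixed part of $E\chi^j/j!$ plus a function of moments of lower order. As the moments of order $j$ vary, $E\chi^j$ ranges over the span of

$$\theta^iu^l\zeta^{2j-i-l},\qquad0\le i,l\le j.$$

For each value $1\le i+l\le2j-1$, this list contains two consecutive members, with factors $\theta^{i-1}u^l\cdot\theta$ and $\theta^{i-1}u^l\cdot u$. Multiplication by $\theta$ is injective. So is multiplication by $u$, because $u(g\theta-u)=\omega\theta^2$. The two members are therefore independent, and they span the two-dimensional space of that degree in $(\theta,u)$.

Consequently, the derivative of (A.2) in $M$ is block triangular and maps onto the mixed expressions of degrees $2,4,\dots,4N$. The implicit function theorem supplies a solution $M(\delta)$ tending to the Gaussian moments. For this solution, all coefficients of $\Psi-\Psi^{(1)}\Psi^{(2)}$ are $O(\delta^{2N+1})$. A change of $O(\delta^{2N})$ in $M$ preserves this bound.

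Each monomial times $\Phi$ is the transform of a Schwartz function. Also, the density of $y$ differs in $L^1$ from the function with transform $\Psi\Phi$ by $O(E\|\Delta\|^{2N+1})$. Hence $d_{12}=O(\delta^{2N+1})$. ∎

## APPENDIX B
## UPPER BOUND IN LEMMA 7

Let $p_\Delta r$ be the density of $y$ given $\Delta$. By Condition S, the derivatives of $\log p_\Delta(s)$ in $\Delta$, of orders up to three, are bounded by a polynomial $P(s)\ge1$ for $\|\Delta\|\le2/3$.

Let $\Omega=[-\epsilon^{-\kappa},\epsilon^{-\kappa}]^n$ and $\mathcal E=\{\|\Delta\|\le\epsilon^{1/4}\}$. Obtain $h_a$ from $E[h\mid s_a]$ by setting it to zero for $|s_a|>\epsilon^{-\kappa}$ and then centering it. Put $\rho=\prod_a(1+\epsilon h_a)$. For sufficiently small $\kappa>0$, we have $\epsilon^{1/4}P\to0$ uniformly on $\Omega$, and $\rho\to1$ uniformly on $\mathbb R^n$.

Since $\rho r$ is a product density, $\mathcal I$ is at most the relative entropy of the distribution of $y$ with respect to it. Put $H(x)=x\log x-x+1\ge0$ and $\bar p=E[p_\Delta\mid\mathcal E]$. By convexity,

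$$\mathcal I\le\int_\Omega H(\bar p/\rho)\rho r+E\int1\{\mathcal E\text{ fails or }s\notin\Omega\}\,H(p_\Delta/\rho)\rho r.$$

We have $H(p_\Delta/\rho)\rho\le C(Pp_\Delta+1)$. The second term is therefore negligible, since $\mathcal E$ fails with negligible probability and the sources have all moments.

On $\Omega$, $\bar p\to1$ uniformly, and Taylor expansion gives $|\bar p-1-\epsilon h|\le o(\epsilon)P^3$. Hence

$$\epsilon^{-1}(\bar p-\rho)1_\Omega\to\Pi h\quad\text{in }L^2(r).$$

As $H(x)\sim(x-1)^2/2$ near 1, the first term is $\frac12\epsilon^2\|\Pi h\|^2+o(\epsilon^2)$. ∎

## APPENDIX C
## MOMENTS OF THE MAXIMUM LIKELIHOOD ESTIMATOR

Up to a constant, the average log likelihood is

$$\Lambda_t(\Delta)=\log|\det(I+\Delta)|+\overline{\log r((I+\Delta)s)}.$$

Its expected Hessian at 0 is $-\mathcal G$. On $\|\Delta\|\le1/2$, its third derivatives are bounded by the sample average of a polynomial.

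Take $\delta_0$ small. By Rosenthal's inequality, outside an event of negligible probability, $\Lambda_t$ is uniformly strongly concave on $\|\Delta\|\le\delta_0$ and $\|\nabla\Lambda_t(0)\|\le t^{-1/4}$. The maximizer over this ball then has norm at most $C\|\nabla\Lambda_t(0)\|$. For large $t$ it corresponds to a point of $\mathcal W$, and so it equals $\Delta^0$.

It follows that all moments of $\sqrt t\,\Delta^0$ are bounded. Expansion of the likelihood equation gives the limit $\mathcal N(0,\mathcal G^{-1})$, and hence convergence of all moments. Both the excluded event and the maximizer over the ball depend only on the sources. This proves regularity and shows that $E\Delta^0$ does not depend on $W$, up to a negligible error. ∎
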